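\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\rset}{\mathbb R}
\newcommand{\PE}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathcal R}
\newcommand{\W}{\mathcal W}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\su}{\mathsf u}
\newcommand{\pscal}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator*{\argmin}{Argmin}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{H\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Posterior contraction for algorithm unrolling]{A short proof of posterior contraction for algorithm unrolling models}
\author{Claude}
\date{Autonomous unpublished manuscript}

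\begin{abstract}
Atchad\'e, Liu and Zhu obtained a posterior contraction rate for gradient descent networks trained with a spike-and-slab prior to solve an inverse problem. We give a short proof of their theorem that uses no chaining, peeling, covering numbers or tests. Its statistical part consists of a quadratic identity and the inequalities of Jensen and Markov. The idea is that the small-ball estimate needed for the denominator of the posterior, when applied at every parameter value, also controls the numerator. The proof covers the whole range of the theorem, including the case where the variance used in the likelihood equals the sub-Gaussian variance of the noise, and it removes a factor $\sqrt{\log n}$ from the rate.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
In an inverse problem, a signal $\bx\in\rset^{d_x}$ is to be reconstructed from a measurement $\by\in\rset^{d_y}$ whose law given $\bx$, the forward model, has a known density $e^{-f(\by\vert\bx)}$. If signals occur with density proportional to $e^{-\R(\bx)}$, the most probable signal behind $\by$ is
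\begin{equation}\label{def:g}
g(\by)\eqdef\argmin_{\bx\in\rset^{d_x}}\,[f(\by\vert\bx)+\R(\bx)].
\end{equation}

\subsection{Learning to solve inverse problems}
When $\R$ is unknown but $n$ pairs $(\bx_i,\by_i)$ are available, $g$ can be estimated by regression. Algorithm unrolling \cite{GL10} builds the regression class from a solver for (\ref{def:g}). The gradient descent network (GDN) runs $D'$ steps of proximal gradient descent, with a trainable network in place of the proximal map of $\R$.

Atchad\'e, Liu and Zhu \cite{ALZ} proved that a sparse Bayesian GDN estimates $g$ at the rate $(D')^{1+\beta_2/2}n^{-1/(2+\beta_2)}$, up to logarithms, where $\beta_2$ measures the cost of approximating the proximal map. Their proof follows Shen and Wasserman \cite{SW01}. It cuts a sieve into shells, bounds covering numbers, truncates the noise by Bernstein's inequality, and controls the likelihood on each shell by chaining. A separate concentration argument handles the normalizing constant.

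\subsection{Main contributions}
We reprove this theorem under the same assumptions (Theorem \ref{thm:gdn}). After rescaling, the log-likelihood ratio of a regression function whose vector of errors is $h$ equals $\ell(h)=\pscal{\xi}{h}-\frac12\|h\|_2^2$, where $\xi$ is the noise. For any two vectors $h$ and $m$, expanding the squares gives
\begin{equation}\label{eq:split}
\ell(h)=\ell(m/2)+\ell(h-m/2)-\tfrac14\|h\|_2^2+\tfrac14\|h-m\|_2^2.
\end{equation}
We take for $m$ the prior mean over the unit ball centered at $h$. The last term is then at most $1/4$, and the third term produces the contraction. The exponential of the second term has expectation at most one. Jensen's inequality bounds the first term, for all $h$ at once, by $-\log(\text{prior mass of the ball})$ plus a single random variable. The same Jensen inequality bounds the normalizing constant from below.

This gives a general contraction theorem in half a page (Theorem \ref{thm:gen}). To apply it to the GDN we need the Gaussian measure of a cube, one exponential moment of the prior, and a Lipschitz bound that follows from one induction over the layers.

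\subsection{Related work}
The usual alternative to chaining is the testing method \cite{GGV00,GV07}, applied to sparse networks in \cite{PR18}; see \cite{Jeong25} for a recent account in Gaussian regression. Besides a small-ball estimate and a prior tail bound, it needs local tests and a covering bound to combine them. The variants in \cite{Walker04,Xing08,Jiang14} sum powers of prior masses over a cover. We keep the small-ball estimate and the tail bound, and need no cover.

For tempered posteriors, a small-ball estimate at one point suffices \cite{Zhang06,BPY19}, and this has led to short proofs for neural networks \cite{CA20,NWA26}. In our setting that method requires the likelihood variance $\sigma^2$ to exceed the sub-Gaussian variance $\bar\sigma^2$ of the noise, and its constants diverge as $\sigma\downarrow\bar\sigma$. The theorem of \cite{ALZ} includes $\sigma=\bar\sigma$; see Remark \ref{rem:boundary}.

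The closest precedent for (\ref{eq:split}) is due to Walker and Hjort \cite{WH01}. They write the likelihood ratio as a product of two square roots, integrate one against the prior, and bound the other by its maximum, which must then be controlled separately. Here that control comes from averaging over prior balls, a device familiar from PAC-Bayesian and majorizing measure bounds \cite{AB07}. The Jensen bound on the normalizing constant and the removal of sets of small prior mass are standard \cite{GGV00,GV07}. We have not found this combination in the literature. The reduction of the GDN to an approximation bound and a Lipschitz bound is taken from \cite{ALZ}, and both bounds are proved below.

Theorem numbers and comparisons refer to the 2023 arXiv version of \cite{ALZ}. We have not examined the proofs in the later journal version.

\subsection{Outline of the paper}
Section \ref{sec:main} states the assumptions and the main theorem. Section \ref{sec:gen} states and proves the general contraction result. Appendix \ref{sec:proof:gdn} deduces the main theorem. Appendix \ref{sec:proof:cor}, which is not needed for it, recovers the theorem of \cite{ALZ} on arbitrary locally Lipschitz classes.

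\subsection{Notations}
Lists of matrices are treated as vectors. Thus $\|W\|_2$, $\|W\|_\infty$ and $\|W\|_0$ are the Euclidean norm, the largest absolute entry and the number of nonzero entries, and $\odot$ is the entrywise product. We write $F^k$ for the $k$-th iterate of a map $F$, and $\|\phi\|_n^2\eqdef n^{-1}\sum_{i=1}^n\|\phi(\by_i)\|_2^2$. The constant hidden in $\lesssim$ may depend on the fixed ingredients of the problem ($d_x,\R,\gamma,\bx^{(0)},\sigma,\bar\sigma,\su$ and the constants in the assumptions), but not on $n$, $q$, $D'$ or $\varrho_n$. In all proofs we condition on $\by_1,\ldots,\by_n$.

\section{Learning to solve inverse problems}\label{sec:main}
The model and the three assumptions of this section are those of \cite{ALZ}.

\begin{assumption}\label{H1}
The data $\D=\{(\bx_i,\by_i),\,1\le i\le n\}$ are i.i.d., with joint density proportional to $e^{-\R(\bx)-f(\by\vert\bx)}$. For a constant $0<\bar\sigma<\infty$, the errors $\bm\xi_i\eqdef\bx_i-g(\by_i)$ satisfy
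\[\PE\big[e^{\pscal{v}{\bm\xi_i}}\,\big\vert\,\by_i\big]\le e^{\bar\sigma^2\|v\|_2^2/2},\qquad v\in\rset^{d_x}.\]
That is, they are conditionally centered and sub-Gaussian.
\end{assumption}

\subsection{Gradient descent networks}
An architecture consists of a depth $D$, widths $p_0,\ldots,p_D$ with $p_0=p_D=d_x$, and $1$-Lipschitz activations $\mathsf a_j:\rset^{p_j}\to\rset^{p_j}$ with $\mathsf a_j(0)=0$. Its weights $W=(W_D,\ldots,W_1)$, $W_j\in\rset^{p_j\times p_{j-1}}$, range over $\W=\rset^q$, where $q=\sum_jp_jp_{j-1}$. They define the map
\[H_W(\bx)\eqdef\mathsf a_D\big(W_D\cdots\mathsf a_1(W_1\bx)\cdots\big).\]
Fix a step size $\gamma>0$ and a starting point $\bx^{(0)}$. Let $\Prox^{\gamma\R}(\bx)$ be the minimizer of $\bz\mapsto\gamma\R(\bz)+\frac12\|\bz-\bx\|_2^2$, and put
\[G_\by(\bx)\eqdef\bx-\gamma\nabla_\bx f(\by\vert\bx),\qquad F_\by\eqdef\Prox^{\gamma\R}\circ\,G_\by,\qquad F_{\by,W}\eqdef H_W\circ G_\by.\]
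The GDN of unrolling depth $D'\ge1$ is $g_W(\by)\eqdef F_{\by,W}^{D'}(\bx^{(0)})$.

\begin{assumption}\label{H2}
\begin{enumerate}
\item $\R:\rset^{d_x}\to\rset$ is convex. For every $\by$, the function $f(\by\vert\cdot)$ is convex with an $M_f$-Lipschitz gradient, and the minimizer in (\ref{def:g}) is unique. Moreover $\gamma\le1/M_f$.
\item For some $R_0<\infty$ and $\varrho_n\in[0,1)$, we have $\|F_{\by_i}^k(\bx^{(0)})-g(\by_i)\|_2\le R_0\varrho_n^k$ for all $i\le n$ and $k\ge1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{H3}
There are constants $\beta_1,\beta_2\ge0$ and $D_0,N_0,s_0$ with the following property. For each $\epsilon\in(0,1)$, some network $H_W$ of depth at most $D_0\log(\sqrt{d_x}/\epsilon)$ and widths at most $N_0(\sqrt{d_x}/\epsilon)^{\beta_1}$ satisfies $\|W\|_\infty\le1$, $\|W\|_0\le s_0(\sqrt{d_x}/\epsilon)^{\beta_2}$, and
\begin{equation}\label{eq:H3}
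\|H_W(\bx)-\Prox^{\gamma\R}(\bx)\|_2\le\epsilon,\qquad\bx\in\rset^{d_x}.
\end{equation}
For this network, $\|F_{\by_i,W}^k(\bx^{(0)})\|_2\le R_1$ for some $R_1<\infty$ and all $i\le n$, $k\ge1$.
\end{assumption}

\subsection{Bayesian inference using spike-and-slab priors}
Fix $\su\ge1$ and $\rho_0>1$. The parameter is $\theta=(\Lambda,W)\in\{0,1\}^q\times\rset^q$. Under the prior $\Pi_0$, the $q$ pairs of corresponding entries of $\Lambda$ and $W$ are independent. An entry of $\Lambda$ equals $1$ with probability $(1+q^{\su+1})^{-1}$. The entry of $W$ is $\mathbf N(0,1)$ in that case, and $\mathbf N(0,1/\rho_0)$ otherwise. Given $\sigma>0$, the posterior is
\begin{equation}\label{eq:post}
\Pi(\mathrm d\theta\,\vert\,\D)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i=1}^n\|\bx_i-g_{\Lambda\odot W}(\by_i)\|_2^2\Big)\Pi_0(\mathrm d\theta).
\end{equation}

\begin{theorem}\label{thm:gdn}
Assume H\ref{H1}--H\ref{H3} and $\sigma\ge\bar\sigma$. Let $n\ge2$ and
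\[D'\ge\frac{\log n}{(2+\beta_2)\log(1/\varrho_n)}.\]
For every large enough $q$ with $n\ge\sigma^2\log q$, there is an architecture with $q$ weights such that, with probability at least $1-4/q$,
\[\Pi\Big(\|g_{\Lambda\odot W}-g\|_n>M\bar\sigma\,\frac{(D')^{1+\beta_2/2}}{n^{1/(2+\beta_2)}}\;\Big\vert\;\D\Big)\le\frac2q,\]
where $M\lesssim(\log q)^{1/(2+\beta_2)}\log n$.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:gdn}.
\end{proof}

Three comments are in order. (a) This implies Theorem 5 of \cite{ALZ}, which has $(\log n)^{3/2}$ in place of $\log n$, posterior mass $12/q$, and probability $1-e^{-c_1n}-c_1/q$. The proof given there takes $D'\le n$. Ours needs no upper bound on $D'$. (b) We need $q$ to be large only so that the architecture can hold the network of H\ref{H3}. The threshold is at most polynomial in $nD'$; see also Remark \ref{rem:unpadded}. (c) For $\beta_2=0$ the rate is the parametric rate $D'/\sqrt n$, up to logarithms.

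\section{A general Bayesian posterior contraction result}\label{sec:gen}
Let $(\Theta,\pi)$ be a probability space and $\theta\mapsto h_\theta$ a measurable map into $\rset^N$. Let $\xi$ be a random vector in $\rset^N$, put $\ell(v)\eqdef\pscal{\xi}{v}-\frac12\|v\|_2^2$, and suppose that
\begin{equation}\label{eq:subg}
\PE\,e^{\ell(v)}\le1,\qquad v\in\rset^N.
\end{equation}
Consider the random probability measure $\Pi(\mathrm d\theta)\propto e^{\ell(h_\theta)}\pi(\mathrm d\theta)$. The posterior (\ref{eq:post}) has this form, with $\pi=\Pi_0$ and
\begin{equation}\label{eq:dict}
\xi=\sigma^{-1}(\bm\xi_i)_{i\le n},\qquad h_\theta=\sigma^{-1}\big(g_{\Lambda\odot W}(\by_i)-g(\by_i)\big)_{i\le n}.
\end{equation}
In that case $\|h_\theta\|_2^2=n\sigma^{-2}\|g_{\Lambda\odot W}-g\|_n^2$, and (\ref{eq:subg}) follows from H\ref{H1} and $\sigma\ge\bar\sigma$.

The only measure of complexity we use is
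\[K(\theta)\eqdef-\log\pi(B_\theta),\qquad\mbox{where}\quad B_\theta\eqdef\{\theta':\|h_{\theta'}-h_\theta\|_2\le1\}.\]

\begin{theorem}\label{thm:gen}
Assume (\ref{eq:subg}). Let $q>1$, $\theta_\star\in\Theta$ and $a,b\in\rset$ satisfy
\begin{equation}\label{eq:ab}
K(\theta_\star)+4\|h_{\theta_\star}\|_2^2+\tfrac13\log q+5\le a,\qquad\pi(K>b)\le q^{-2}e^{-a}.
\end{equation}
Then, with probability at least $1-4/q$,
\[\Pi\big(\|h_\theta\|_2^2>4(a+b+3\log q)\big)\le2/q.\]
\end{theorem}

\subsection{Proof of Theorem \ref{thm:gen}}
Put $Z_t\eqdef\int e^{\ell(th_\theta)}\pi(\mathrm d\theta)$, so that $Z_1$ is the normalizing constant of $\Pi$. When $K(\theta)<\infty$, let $m_\theta$ be the mean of $h$ under $\pi(\cdot\,\vert B_\theta)$. Both $K$ and $m$ are measurable by Fubini's theorem, and $\|m_\theta-h_\theta\|_2\le1$. Under $\pi(\cdot\,\vert B_\theta)$, the mean of $\|h-m_\theta\|_2^2$ is at most that of $\|h-h_\theta\|_2^2$, hence at most $1$. So the mean of $\ell(th)$ is at least $\ell(tm_\theta)-t^2/2$. Restricting the integral $Z_t$ to $B_\theta$ and applying Jensen's inequality gives
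\begin{equation}\label{eq:jensen}
\ell(tm_\theta)\le\log Z_t+K(\theta)+t^2/2.
\end{equation}

Write $m_\star=m_{\theta_\star}$. By (\ref{eq:subg}) and (\ref{eq:ab}), each of the variables
\[e^{\ell(-3m_\star)},\qquad Z_{1/2},\qquad\int_{K\le b}e^{\ell(h_\theta-m_\theta/2)}\pi(\mathrm d\theta),\qquad q^2e^a\int_{K>b}e^{\ell(h_\theta)}\pi(\mathrm d\theta)\]
has expectation at most $1$. By Markov's inequality, all four are at most $q$ with probability at least $1-4/q$. We work on that event.

\emph{The denominator.} We have $\ell(m_\star)=-\frac13\ell(-3m_\star)-2\|m_\star\|_2^2$ and $\|m_\star\|_2^2\le2\|h_{\theta_\star}\|_2^2+2$. So (\ref{eq:jensen}) with $t=1$ gives
\[\log Z_1\ge-\tfrac13\log q-4\|h_{\theta_\star}\|_2^2-4-K(\theta_\star)-\tfrac12\ge\tfrac12-a.\]
The bound on the fourth variable now yields $\Pi(K>b)\le1/q$.

\emph{The numerator.} Let $A$ be the set where $K(\theta)\le b$ and $\|h_\theta\|_2^2>4(a+b+3\log q)$. On $A$, (\ref{eq:jensen}) with $t=1/2$ gives $\ell(m_\theta/2)\le\log q+b+\frac18$. Inserting this in the identity (\ref{eq:split}), we get
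\[\ell(h_\theta)\le\ell(h_\theta-m_\theta/2)+\tfrac38-a-2\log q,\qquad\theta\in A.\]
The bound on the third variable then gives $\int_Ae^{\ell(h_\theta)}\pi(\mathrm d\theta)\le e^{3/8-a}/q\le Z_1/q$. Hence $\Pi(A)\le1/q$, and the theorem follows. \qed

\begin{remark}\label{rem:boundary}
Prior mass near $\theta_\star$ alone does not suffice under (\ref{eq:subg}). Take $\xi\sim\mathbf N(0,I_N)$, $h_\theta=\theta$, and $\pi=\frac12\delta_0+\frac12\mathbf N(0,tI_N)$ with $t=N^{-3/4}$. The Bayes factor of the Gaussian component has mean $1$ and second moment $(1-t^2)^{-N/2}\to1$. So about half of the posterior mass lies where $\|h_\theta\|_2^2$ is of order $N^{1/4}$, although $K(0)\le\log2$.

We do not claim that (\ref{eq:ab}) is weaker than the classical entropy condition, since $\{K\le b\}$ contains at most $e^b$ points whose images are more than $2$ apart. The gain is in the proof, and in the fact that one estimate of $K$ serves for both halves of (\ref{eq:ab}).
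\end{remark}

\subsection{Locally Lipschitz classes}
Theorem \ref{thm:gen} applies to the posterior (\ref{eq:post}) for any class $\{g_W,\,W\in\rset^q\}$ with the following property.

\begin{assumption}\label{H4}
For each $\eta>0$ there is $L(\eta)\ge1$ such that $\|g_W-g_{W'}\|_n\le L(\eta)\|W-W'\|_2$ whenever $\|W\|_2,\|W'\|_2\le\eta$.
\end{assumption}

\begin{corollary}\label{cor:lip}
Assume H\ref{H1}, H\ref{H4} and $\sigma\ge\bar\sigma$. Let $s_\star\ge1$, and suppose that some $W_\star$ satisfies $\|W_\star\|_0\le s_\star$, $\|W_\star\|_\infty\le1$ and $\|g_{W_\star}-g\|_n\le\varpi_\star$. Put $\mathsf L_\star\eqdef L(2\sqrt{s_\star})$,
\[s\eqdef\Big(1+\frac{\log(\mathsf L_\star\sqrt n)}{\su\log q}\Big)s_\star+\frac{4n\varpi_\star^2}{\sigma^2\su\log q},\qquad\eta_s\eqdef\sqrt{2(1+\su)s(1+s)\log q},\]
and $\mathsf L_s\eqdef L(\eta_s)$. If $q$ exceeds a constant depending only on $\sigma$, and $n\ge\sigma^2\log q$, then with probability at least $1-4/q$,
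\[\Pi\Big(\|g_{\Lambda\odot W}-g\|_n^2>c\,\su\sigma^2\,\frac{s\log(qn\mathsf L_s)}n\;\Big\vert\;\D\Big)\le\frac2q,\]
where $c$ is an absolute constant.
\end{corollary}
\begin{proof}
See Section \ref{sec:proof:cor}.
\end{proof}

Once $q$ is large enough that $\log n\lesssim\log(q\mathsf L_s)$, this is Theorem 7 of \cite{ALZ}. The proof there needs $q$ large in the same sense, since its last entropy estimate absorbs $\log n$ into $\log(q\mathsf L_s)$.

\section{Concluding remarks}
The noise enters the argument only through (\ref{eq:subg}). In particular its norm is never bounded, which is why Theorem \ref{thm:gen} does not involve $N$ and why the term $e^{-c_1n}$ of \cite{ALZ} disappears. The proof also gives an explicit bound for every fixed architecture, namely (\ref{eq:oracle}) below. As in \cite{ALZ}, the results are upper bounds in the empirical norm, and they do not decide whether the growth of the error with $D'$ is necessary.

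\appendix
\section{Proofs}
Throughout, $K$ is defined by $\pi=\Pi_0$ and (\ref{eq:dict}). We assume $q\ge3$ and $n\ge\sigma^2$, and put $\nu\eqdef\sqrt n/\sigma\ge1$. For $\theta=(\Lambda,W)$ we write
\[k=\|\Lambda\|_0,\qquad w=\Lambda\odot W,\qquad V(\theta)=\su k\log q+\tfrac14\|w\|_2^2.\]

\subsection{Proof of Theorem \ref{thm:gdn}}\label{sec:proof:gdn}
We need one lemma on the prior and one on the network.

\begin{lemma}\label{lem:prior}
For all $v$, $\Pi_0(V>v)\le e^{2-v}$. Under H\ref{H4}, for every $\theta$ and every $\eta\ge\|w\|_2+1$,
\begin{align}
K(\theta)&\le2+\|w\|_2^2+k\log\big(q^{\su+1}\sqrt{2k}\,\nu L(\eta)\big)\label{eq:K1}\\
&\le2+4V(\theta)+k\log(\nu L(\eta)),\label{eq:K2}
\end{align}
with the convention $0\log0=0$.
\end{lemma}
\begin{proof}
A standard normal variable $X$ has $\PE e^{X^2/4}=\sqrt2$. By independence, $\int e^V\mathrm d\Pi_0\le(1+\sqrt2/q)^q\le e^2$, and the first claim is Markov's inequality.

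Next, $\Pi_0(\Lambda)=q^{-(\su+1)k}(1+q^{-\su-1})^{-q}\ge e^{-1}q^{-(\su+1)k}$, which settles the case $k=0$. For $k\ge1$ let $\delta=1/(\nu L(\eta))\le1$. Keep $\Lambda$ fixed and move each of the $k$ active weights by at most $\delta/\sqrt k$. This moves $w$ by at most $\delta$, so by H\ref{H4} the new parameter lies in $B_\theta$. The active weights range over a cube of volume $(2\delta/\sqrt k)^k$, on which their prior density is at least $(2\pi)^{-k/2}e^{-1-\|w\|_2^2}$. Therefore
\[\Pi_0(B_\theta)\ge e^{-2-\|w\|_2^2}\,q^{-(\su+1)k}\big(\delta/\sqrt{2k}\big)^k,\]
which is (\ref{eq:K1}). For (\ref{eq:K2}) use $\sqrt{2k}\le q$ and $\su+2\le4\su$.
\end{proof}

We use the following textbook consequences of H\ref{H2}-(1); see \cite{BC17}. The maps $G_\by$ and $\Prox^{\gamma\R}$ are $1$-Lipschitz. We have $\bz=\Prox^{\gamma\R}(\bx)$ if and only if $\bx-\bz\in\gamma\partial\R(\bz)$. Since $\R$ is finite and convex, $\partial\R$ is nonempty everywhere and bounded on bounded sets. In particular, $\Prox^{\gamma\R}$ is onto.

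\begin{lemma}\label{lem:net}
Assume H\ref{H2}, and put $C_n\eqdef1+\|\bx^{(0)}\|_2+\max_i\|G_{\by_i}(0)\|_2$.
\begin{enumerate}
\item Every GDN class satisfies H\ref{H4} with $L(\eta)=C_n(\eta+2)^{DD'}$.
\item If $W$ satisfies (\ref{eq:H3}), then $\|g_W-g\|_n\le R_0\varrho_n^{D'}+D'\epsilon$ and $D\le\|W\|_0$.
\item Under H\ref{H3}, $C_n\lesssim1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\by=\by_i$.

(1) Let $\|W\|_2,\|W'\|_2\le\eta$, $\Delta=\|W-W'\|_2>0$ and $r=\|G_\by(0)\|_2$. The value $g_W(\by)$ is obtained from $\bx^{(0)}$ in $DD'$ steps $\bz\mapsto\bz_+=\mathsf a_j(W_jT(\bz))$, where $T$ is $G_\by$ or the identity. In both cases $T$ is $1$-Lipschitz and $\|T(\bz)\|_2\le\|\bz\|_2+r$. With primes for the run that uses $W'$,
\[\|\bz_+\|_2\le\eta(\|\bz\|_2+r),\qquad\|\bz_+-\bz_+'\|_2\le\Delta(\|\bz\|_2+r)+\eta\|\bz-\bz'\|_2.\]
So each step multiplies $\|\bz\|_2+r+\|\bz-\bz'\|_2/\Delta$ by at most $\eta+2$. This quantity is initially at most $C_n$.

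(2) The map $F_\by$ is $1$-Lipschitz and $F_{\by,W}$ is within $\epsilon$ of it. So the distance between their iterates grows by at most $\epsilon$ per iteration, and H\ref{H2}-(2) gives the first bound. If some layer of $W$ were zero, $H_W$ would vanish identically. This contradicts (\ref{eq:H3}), because $\Prox^{\gamma\R}$ is onto.

(3) By H\ref{H3} with $\epsilon=1/2$, the point $\bz=F_\by(\bx^{(0)})$ has norm at most $R_1+1$. Hence $G_\by(\bx^{(0)})\in\bz+\gamma\partial\R(\bz)$ is bounded uniformly in $i$ and $n$. Finally, $\|G_\by(0)\|_2\le\|G_\by(\bx^{(0)})\|_2+\|\bx^{(0)}\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gdn}]
\emph{Step 1: a bound for any architecture.} Put $\kappa\eqdef4+DD'+\log(\nu C_n)\ge5$. Since $q\ge3$ and $k\le q$,
\[k\log(3+\|w\|_2)\le k\log q+k\|w\|_2/q\le k\log q+\|w\|_2\le V(\theta)+1.\]
Also $k\le V(\theta)$. So (\ref{eq:K2}) with $\eta=\|w\|_2+1$ and Lemma \ref{lem:net}-(1) give
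\begin{equation}\label{eq:KV}
K(\theta)\le\kappa\,(V(\theta)+1)\qquad\mbox{for all }\theta.
\end{equation}

Take any $W_\star$ with $\|W_\star\|_\infty\le1$ and $s_\star\eqdef\|W_\star\|_0\ge1$. Let $\Lambda_\star$ be the indicator of its support, $\theta_\star=(\Lambda_\star,W_\star)$, and $\varpi_\star=\|g_{W_\star}-g\|_n$. Set
\[a=5\kappa\su s_\star\log q+4n\varpi_\star^2/\sigma^2,\qquad b=2\kappa a.\]
By (\ref{eq:KV}), $K(\theta_\star)\le3\kappa\su s_\star\log q$, which gives the first half of (\ref{eq:ab}). By (\ref{eq:KV}) again and Lemma \ref{lem:prior},
\[\Pi_0(K>b)\le\Pi_0(V>2a-1)\le e^{3-2a}\le q^{-2}e^{-a},\]
because $a\ge25\log q$. This is the second half. Since $4(a+b+3\log q)\le10\kappa a$, Theorem \ref{thm:gen} shows that with probability at least $1-4/q$,
\begin{equation}\label{eq:oracle}
\Pi\Big(\|g_{\Lambda\odot W}-g\|_n^2>50\su\kappa^2s_\star\frac{\sigma^2\log q}n+40\kappa\varpi_\star^2\;\Big\vert\;\D\Big)\le\frac2q.
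\end{equation}

\emph{Step 2: the architecture.} Write $\beta=\beta_2$, and let $H_{W_\star}$ be the network of H\ref{H3} for
\[\epsilon=\frac{\tau}{2\sqrt{D'}},\qquad\mbox{where}\quad\tau\eqdef\Big(\frac{\sigma^2\log q}n\Big)^{1/(2+\beta)}\le1.\]
As $1/\epsilon\lesssim\sqrt{nD'}$, its number of weights is bounded by a polynomial in $nD'$ that does not involve $q$. To reach exactly $q$ weights, precede it by five linear layers of widths $d_x,p',d_x,p'',d_x+1,d_x$, where $p',p''\ge d_x$. These layers compute the identity using $5d_x$ nonzero weights, all equal to $1$. They have $2d_xp'+(2d_x+1)p''+d_x(d_x+1)$ weights in total, and this can be any large integer because $2d_x$ and $2d_x+1$ are coprime. We keep the notation $W_\star$ and $D$ for the enlarged network.

\emph{Step 3: the rate.} The condition on $D'$ says that $\varrho_n^{D'}\le n^{-1/(2+\beta)}\lesssim\tau$. By H\ref{H3} and Lemma \ref{lem:net}-(2),
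\[s_\star\lesssim(D')^{\beta/2}\tau^{-\beta},\qquad\varpi_\star^2\lesssim D'\tau^2,\qquad D\lesssim\min\{\log(nD'),s_\star\}.\]
Using the first term of the minimum if $\beta>0$ and the second if $\beta=0$, we get $D\lesssim(D')^{\beta/4}\log n$. With Lemma \ref{lem:net}-(3), this gives $\kappa\lesssim(D')^{1+\beta/4}\log n$. Since $\sigma^2\log(q)/n=\tau^{2+\beta}$, both terms of the squared radius in (\ref{eq:oracle}) are
\[\lesssim(D')^{2+\beta}(\log n)^2\tau^2.\]
Taking square roots proves the theorem.
\end{proof}

\begin{remark}\label{rem:unpadded}
The extra layers only serve to match a prescribed value of $q$. One may instead take $\tau=n^{-1/(2+\beta)}$ and use the architecture of H\ref{H3} as it stands, with whatever $q$ it has. Step 3 then gives $M\lesssim\sqrt{\log q}\,\log n$. For $D'\le n$ we have $\log q\lesssim\log n$, so this is again within the bound of \cite{ALZ}.
\end{remark}

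\subsection{Proof of Corollary \ref{cor:lip}}\label{sec:proof:cor}
We argue as in Step 1. The only extra work is to reach the exact radius $\eta_s$ at which \cite{ALZ} evaluate $L$. Let $c_\sigma=8+|\log\sigma|$, and assume $\log q\ge15(c_\sigma+4)$. By definition $s\ge s_\star$ and
\[\su s\log q=s_\star\log(q^\su\mathsf L_\star\sqrt n)+4n\varpi_\star^2/\sigma^2.\]
Define $\theta_\star$ from $W_\star$ as in Step 1. Apply (\ref{eq:K1}) at $\theta_\star$ with $\eta=2\sqrt{s_\star}$, and use $\log\sqrt{2k}\le\min(s,\log q)$. This shows that the first half of (\ref{eq:ab}) holds with
\[a=\big((\su+1)s+\tfrac13\big)\log q+c_\sigma s+s\min(s,\log q)\le5\su s\log q.\]
For $v=8\su s\log q$, Lemma \ref{lem:prior} gives $\Pi_0(V>v)\le\frac12q^{-2}e^{-a}$.

Now put $P=(1+\su)s(1+s)\ge4$, so that $\eta_s^2=2P\log q$. For $q$ above an absolute constant, $\frac{15}{32}(\eta_s-1)^2\ge\frac9{10}P\log q$. A standard normal variable $X$ has $\PE e^{15X^2/32}=4$, so
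\[\int_{\Lambda\ne0}e^{15\|w\|_2^2/32}\,\mathrm d\Pi_0\le(1+4q^{-2})^q-1\le8/q.\]
Markov's inequality gives
\[\Pi_0(\|w\|_2+1>\eta_s)\le8q^{-1-9P/10}\le\tfrac12q^{-2}e^{-a}.\]
The last step holds because $(\su+1)s\le P/2$, $4/3\le P/3$ and $s^2\le P$, so that
\[a+\log(16q)\le\tfrac56P\log q+(c_\sigma+4)P\le\tfrac9{10}P\log q.\]

Outside these two exceptional sets we have $k\le8s$, and (\ref{eq:K2}) with $\eta=\eta_s$ gives $K\le b\eqdef2+4v+8s\log(\nu\mathsf L_s)$. So the second half of (\ref{eq:ab}) holds. Since $\nu\le q\sqrt n$, we have $4(a+b+3\log q)\le c\,\su s\log(qn\mathsf L_s)$ for an absolute constant $c$, and Theorem \ref{thm:gen} completes the proof. \qed

\end{document}
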